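\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\tp}{\mathrm{tp}}

\title{\bf Which Denial Constraints Admit\\ Tractable Consistent Query Answers?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a decidable dichotomy for all finite sets of denial constraints on a
relation, with constants, equality, and order over the rationals. Either the
consistent answers to every first-order query are first-order definable, or one
fixed conjunctive query with three literals over the constrained relation is
co-NP-complete. For constraints with at most two atoms we also classify the
queries with two such literals: they are all first-order rewritable, or they are
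all in NL and one is NL-complete, or one is co-NP-complete. The lower bounds use
one unconstrained relation or, alternatively, two attributes that the constraints
do not mention. The classification is of constraint sets against whole classes of
queries, not of individual queries.
\end{abstract}

\section{Introduction}

Data collected from independent sources often violates the constraints that it is
meant to satisfy. When there is no basis for deciding which tuples are wrong, one
can keep all of them and consider every {\em repair}, that is, every maximal
subset that satisfies the constraints. A {\em consistent answer} is an answer that
holds in all repairs \cite{ABC99}. Denial constraints are a convenient language in
this setting, because they include functional dependencies (FDs) and can also
compare numbers. Small changes to such a constraint can have a large effect on
query answering.

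\begin{example}\label{ex:intro}
Let $R$ have the attributes {\it Name}, {\it Dept}, {\it Role} and {\it Salary}.
The first constraint below says that no clerk is paid more than a manager. The
second says the same within each department. All variables are universally
quantified.
\begin{align*}
f_1&:\ \neg[R(n,d,{\rm clerk},s)\wedge R(n',d',{\rm manager},s')\wedge s>s'],\\
f_2&:\ \neg[R(n,d,{\rm clerk},s)\wedge R(n',d,{\rm manager},s')\wedge s>s'].
\end{align*}
Let $f_3$ be the FD ${\it Name}\rightarrow{\it Salary}$. Consider existential
queries that may also consult unconstrained relations, and count only their
literals over $R$. Our results give the following worst-case data complexity,
where FO stands for first-order rewritability.
\begin{center}
\begin{tabular}{|c|ccc|}
\hline
 & one literal & two literals & three or more\\\hline
$f_1$ & FO & FO & FO\\
$f_2$ & FO & NL-complete & co-NP-complete\\
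$f_3$ & FO & co-NP-complete & co-NP-complete\\\hline
\end{tabular}
\end{center}
\end{example}

Chomicki and Marcinkowski \cite{CM02} proved that quantifier-free queries are in
PTIME under all denial constraints, and that one-literal existential queries are
first-order rewritable under a single FD. They showed that these statements cannot
be relaxed uniformly, by exhibiting three particular constraint sets with a
co-NP-complete query. This leaves open what happens for a {\em given} set of
denial constraints.

Later classifications mostly concern keys. Koutris and Wijsen \cite{KW17,KW21}
classified self-join-free conjunctive queries under primary keys, and
characterized their first-order rewritability under several keys \cite{KW20}.
Two-atom queries with a self-join under a primary key are classified in
\cite{PSS24}. Classifications for arbitrary FDs are known for counting repairs
\cite{LKW21,CLPS22}. For denial constraints, Lutz and Wolter \cite{LW15} showed
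that a query-by-query classification contains the classification of constraint
satisfaction problems; see also \cite{Fon15}. To our knowledge, no earlier
dichotomy for consistent answers covers all denial constraints with order
comparisons.

In this paper we determine, for {\em every} set $F$ of denial constraints, whether
the tractability result of \cite{CM02} extends from quantifier-free queries to all
first-order queries. The answer depends on one finite pattern, which we call a
{\em switch}. If $F$ has no switch, then every repair is first-order definable
from a bounded number of tuples, and so every first-order query has a first-order
rewriting. If $F$ has a switch, then two literals over $R$ are enough for
NL-hardness and three for co-NP-completeness. For constraints with at most two
atoms, a second finite pattern decides whether two literals are already
co-NP-complete. When this pattern is absent we obtain a new algorithm, which
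applies even though there may be exponentially many repairs. We also extend the
rewriting of one-literal queries from a single FD to all constraints that act
within groups of tuples and have no switch inside a group.

Our lower bounds need room in the database to store a formula: either an
unconstrained relation or two attributes not mentioned by $F$. We do not give a
full classification of one-literal queries. For constraints with three or more
atoms we decide whether all two-literal queries are first-order rewritable, but
not whether they are all in PTIME.

Several ideas come from elsewhere. For constraints with two atoms, a polynomial
bound on the {\em number} of repairs in the absence of a switch follows from
Ramsey's theorem and the known bound for graphs without large induced matchings
\cite{BY89}. The definability of repairs is close in spirit to the uniform
definability of types over finite sets \cite{CS15}, although we do not use that
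theorem. Lemma~\ref{l:dom} is the minimax and $\varepsilon$-net argument used for
tournaments in \cite{ABKKW06}. Freezing part of a homogeneous sequence, as in
Lemma~\ref{l:normal}, is a familiar device of model theory.

\section{Basic Notions}

The schema consists of a relation $R$ and any number of {\em auxiliary} relations,
on which there are no constraints. An attribute ranges either over an infinite set
of uninterpreted values, compared by $=$ and $\neq$, or over the rationals,
compared by $=,\neq,<,\leq$. A {\em denial constraint} is a sentence
\[
\forall \bar x_1,\ldots,\bar x_m\,\neg[R(\bar x_1)\wedge\cdots\wedge R(\bar x_m)\wedge\phi],
\]
where $m\geq1$, the $\bar x_i$ consist of variables and constants, and $\phi$ is a
conjunction of comparisons. We fix a finite set $F$ of denial constraints. Let $C$
be the set of its constants, and let $a\geq 2$ be least such that each constraint
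has at most $a$ atoms over $R$. We call $F$ {\em binary} if $a=2$.

A set of $R$-tuples is {\em consistent} if it satisfies $F$. Subsets of consistent
sets are consistent, and every inconsistent set has an inconsistent subset of at
most $a$ tuples. Tuples $s$ and $t$ {\em conflict} if $\{s,t\}$ is inconsistent.

\begin{definition}\cite{ABC99,CM02}
A {\em repair} of an instance $r$ of $R$ is a maximal consistent subset of $r$.
For a sentence $Q$, let $D_{F,Q}$ be the set of databases in which $Q$ holds
whenever the instance of $R$ is replaced by one of its repairs. The sentence $Q$
is {\em first-order rewritable} under $F$ if $D_{F,Q}$ is defined by a first-order
sentence.
\end{definition}

Queries are first-order sentences. They may use comparisons and constants, and
their quantifiers range over the active domain. Every $D_{F,Q}$ is in co-NP,
since a repair can be guessed and verified.

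\begin{definition}
A {\em $k$-literal query} is a disjunction of existentially closed conjunctions of
literals and comparisons. Each conjunction has at most $k$ literals over $R$,
positive or negative, and each of its variables occurs in a positive relational
literal. We use in particular the conjunctive query
\[
Q_k\equiv\exists\bar x_1,\ldots,\bar x_k\,
[S(\bar x_1,\ldots,\bar x_k)\wedge R(\bar x_1)\wedge\cdots\wedge R(\bar x_k)],
\]
where $S$ is auxiliary.
\end{definition}

A repair falsifies $Q_k$ exactly when it does not contain all the tuples of any
row of $S$. We say that $S$ {\em forbids} these sets of tuples. By repeating
tuples, $S$ can forbid any nonempty sets of size at most $k$. More generally,
grounding a $k$-literal query on a database gives a $k$-CNF formula, with one
variable for each tuple of $r$. A repair falsifies the query iff it satisfies this
formula.

\medskip
A {\em list} is a finite sequence of $R$-tuples, possibly with repetitions. We
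write $g[p]$ for the tuple at position $p$. The {\em type} $\tp(g)$ records all
comparisons among the values in $g$ and the constants in $C$. The type of $g$
{\em over} a set $Z$ of tuples also records the comparisons with the values in
$Z$. Three facts will be used throughout.
\begin{itemize}
\item There are finitely many types of a given length. Each is expressed by a
quantifier-free formula.
\item The type of a list determines which of its sublists are consistent.
\item The type of a concatenation of lists is determined by the types of the
individual lists and of their pairs.
\end{itemize}

A sequence $(g_i)$ of at least three lists is {\em uniform} if $\tp(g_i,g_j)$ is
the same for all $i<j$. Any two of its subsequences of equal finite length then
have the same type. A {\em transversal} consists of one tuple from each $g_i$.

\begin{lemma}\label{l:stretch}
For every uniform sequence there is a uniform sequence indexed by $\mathbb Q$ with
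the same type of pairs. Such a sequence of length $n$ can be computed in space
$O(\log n)$.
\end{lemma}
\begin{proof}
Introduce a symbol for every index and every value position of a list. Copy the
comparisons among the symbols and the constants from $\tp(g_1,g_2)$. Any three
symbols involve at most three indices, so their comparisons are realized in
$g_1,g_2,g_3$. Hence we have defined an equivalence relation on the uninterpreted
symbols and a total preorder on the numerical ones, both compatible with $C$.
These can be realized by actual values, because the rationals are dense and
unbounded. For $n$ indices, a value can be computed from the rank of its symbol.
\end{proof}

We can now define the two patterns on which the classification rests.

\begin{definition}\label{d:switch}
A {\em switch} is a uniform sequence of $\max(a,3)$ lists, each of length $a$,
such that every list is inconsistent and every transversal is consistent. The set
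$F$ is {\em wild} if it has a switch, and {\em tame} otherwise.
\end{definition}

\begin{definition}\label{d:trident}
Let $F$ be binary. Consider a list $(t;h_1,\ldots,h_6)$ and put
$H=\{h_1,\ldots,h_6\}$; we allow $t\in H$. A repair of $H\cup\{t\}$ is
{\em admissible} if it is contained in $H$. The list is a {\em trident} if
\begin{enumerate}
\item every admissible repair contains one of $h_1,h_2,h_3$, and
\item for each $j\leq3$, some admissible repair contains $h_j$ and neither of the
other two.
\end{enumerate}
The set $F$ is {\em branching} if there is a uniform sequence of three tridents
$(t_i;H_i)$ such that, for $i\neq j$, no tuple of $H_i$ conflicts with a tuple of
$H_j\cup\{t_j\}$.
\end{definition}

Both properties are decidable, since each depends only on the types of lists of
bounded length. In a trident the set $H$ is inconsistent, because otherwise $H$
would be the only possible admissible repair. Choosing two conflicting tuples at
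the same positions of each $H_i$ shows that a branching set is wild.

\begin{example}\label{ex:check}
We return to Example~\ref{ex:intro}. A switch for $f_1$ would contain clerks with
salaries $c_1,c_2$ and managers with salaries $m_1,m_2$ such that
$m_1<c_1\leq m_2<c_2\leq m_1$. So $f_1$ is tame. For the same reason $f_2$ has no
switch inside one department. It does have a switch in which each list lies in a
different department.

There is no trident for $f_2$. Take two tuples with the same role and department.
One of them conflicts only with tuples that the other conflicts with, so it
belongs to every repair that contains the other. A tuple with a third role belongs
to every repair. Hence $h_1,h_2,h_3$ cannot lie in one department. If they lie in
several, then by condition~2 each department has an admissible part avoiding all
three. These parts combine into an admissible repair that violates condition~1.

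Under $f_3$, three tuples with one name and different salaries form a trident,
with $t=h_1$. Copies with different names show that $f_3$ is branching.
\end{example}

\section{Data Complexity of Consistent Query Answers}

The constraints and the query are fixed, and the database is the input. Hardness
is with respect to logspace reductions. Our main results are the following.

\begin{theorem}\label{t:main}
Let $F$ be any finite set of denial constraints. It is decidable whether $F$ is
tame or wild.
\begin{enumerate}
\item If $F$ is tame, then every instance has polynomially many repairs, and every
first-order query is first-order rewritable under $F$.
\item If $F$ is wild, then there are instances with $n$ tuples and $2^{\Omega(n)}$
repairs. Moreover, $D_{F,Q_2}$ is NL-hard and not first-order definable, and
$D_{F,Q_3}$ is co-NP-complete.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{t:binary}
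Let $F$ be binary and wild. It is decidable whether $F$ is branching.
\begin{enumerate}
\item If $F$ is not branching, then $D_{F,Q}$ is in NL for every two-literal query
$Q$, and $D_{F,Q_2}$ is NL-complete.
\item If $F$ is branching, then $D_{F,Q_2}$ is co-NP-complete.
\end{enumerate}
\end{theorem}

The upper bounds are Propositions~\ref{p:tame} and~\ref{p:nl}. The lower bounds
are Propositions~\ref{p:wild} and~\ref{p:branch}.

\subsection{Positive results}

We use the $\varepsilon$-net theorem \cite{HW87} in the following form. For a
family of subsets of a finite probability space, of VC dimension at most $d$,
there is a set of size $O(d\varepsilon^{-1}\log(d/\varepsilon))$ that meets every
member of measure at least $\varepsilon$.

\begin{lemma}\label{l:dom}
Let $G$ be a finite digraph with a loop at every vertex. Suppose that among any
$\alpha$ distinct vertices two are joined by an arc, and that the family of
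in-neighborhoods has VC dimension at most $d$. Then some set of vertices, of size
bounded by a computable function of $\alpha$ and $d$, contains an in-neighbor of
every vertex.
\end{lemma}
\begin{proof}
Draw $\alpha$ vertices independently from an arbitrary distribution $\mu$. Two of
the draws are always joined by an arc, which may be a loop. So for independent
$v,w$ the probability of an arc $v\rightarrow w$ is at least
$\varepsilon=\alpha^{-2}$. Hence some vertex has an out-neighborhood of
$\mu$-measure at least $\varepsilon$. By the minimax theorem there is a
distribution under which every in-neighborhood has measure at least
$\varepsilon$. Take an $\varepsilon$-net for this distribution.
\end{proof}

The next lemma underlies both algorithms. It concerns lists of the form
$(g[0];g[1],\ldots,g[m])$, in which we call $g[1],\ldots,g[m]$ the {\em main}
tuples. It says that either such lists occur in many independent copies, or a
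bounded amount of information about a repair rules all of them out.

\begin{lemma}\label{l:exclude}
For all $m$ and $\ell\geq3$ there is a computable constant $c$ with the following
property. Let $r'$ be a repair of $r$. Let $\mathcal G$ be a set of lists of
tuples of $r$, each having $m$ main tuples that form an inconsistent set. Then one
of the following holds.
\begin{enumerate}
\item[(a)] There is a uniform sequence $g_1,\ldots,g_\ell$ in $\mathcal G$ such
that every transversal of main tuples is consistent, and no main tuple of $g_i$
conflicts with $g_j[0]$ for $i\neq j$.
\item[(b)] There is a set $Z\subseteq r$ of at most $c$ tuples such that every
type $\tau$ over $Z$ satisfies one of two conditions:
\begin{itemize}
\item for all $g\in\mathcal G$ of type $\tau$, the tuple $g[0]$ conflicts with a
tuple of $Z\cap r'$;
\item there is $p\in\{1,\ldots,m\}$ such that $g[p]\notin r'$ for all
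$g\in\mathcal G$ of type $\tau$.
\end{itemize}
\end{enumerate}
\end{lemma}
\begin{proof}
A {\em bundle} is a sequence $\beta=(\beta^1,\ldots,\beta^m)$ of members of
$\mathcal G$, all of the same type, such that $\beta^p[p]\in r'$ for every $p$. A
set of tuples {\em splits} $\beta$ if two members of $\beta$ have different types
over it. Draw an arc $\beta\rightarrow\gamma$ if the tuples occurring in $\beta$
split $\gamma$, or if some $\beta^p[p]$ conflicts with $\gamma^1[0]$.

The members of a bundle are not all equal, for otherwise $r'$ would contain all
the main tuples of one list. Therefore each bundle is split by its own tuples and
has a loop. Given $n$ bundles, the set of those having an arc to $\gamma$ is
determined by the type of $\gamma$ over their tuples. The number of such types is
polynomial in $n$. So the in-neighborhoods have VC dimension bounded in terms of
$m$, $F$ and the arity of $R$.

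Suppose that there is no arc between $\beta$ and $\gamma$ in either direction.
Then
\[
\tp(\beta^p,\gamma^q)=\tp(\beta^p,\gamma^1)=\tp(\beta^1,\gamma^1)
\quad\text{for all }p,q. \tag{1}
\]
The first equality holds because $\beta$ does not split $\gamma$, and the second
because $\gamma$ does not split $\beta$.

By Ramsey's theorem there is a constant $\alpha$ such that any $\alpha$ pairwise
nonadjacent bundles include $\beta_1,\ldots,\beta_\ell$ for which the lists
$g_i=\beta_i^1$ form a uniform sequence. Suppose that such $\alpha$ bundles exist.
By (1), a transversal $(g_1[p_1],\ldots,g_\ell[p_\ell])$ has the same type as
\[(\beta_1^{p_1}[p_1],\ldots,\beta_\ell^{p_\ell}[p_\ell]).\]
These tuples belong to $r'$, so the transversal is consistent. Also, for $i\neq j$
the pair $(g_i[p],g_j[0])$ has the type of $(\beta_i^p[p],\beta_j^1[0])$. The
latter is not a conflict, as there is no arc $\beta_i\rightarrow\beta_j$. This
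gives (a).

Otherwise Lemma~\ref{l:dom} gives a bounded set of bundles with an arc to every
bundle. Let $Z$ consist of their tuples. Suppose that a type $\tau$ over $Z$ fails
the second condition in (b). Then for every $p$ there is $\gamma^p\in\mathcal G$
of type $\tau$ with $\gamma^p[p]\in r'$. These lists form a bundle $\gamma$ that
is not split by $Z$. The arc to $\gamma$ must therefore come from a conflict
between $\gamma^1[0]$ and a tuple of $Z\cap r'$. This conflict is determined by
$\tau$, so the first condition holds.
\end{proof}

Statement (b) remains true when $Z$ is enlarged. For nonempty $r$ we may therefore
present $Z$ as a list $\bar z$ of exactly $c$ tuples of $r$. A {\em rule} is a
function $\pi$ from the types of lists $(g,\bar z)$ to $\{1,\ldots,m\}$. The
number of rules does not depend on the instance.

\begin{lemma}\label{l:define}
From $F$ one can compute $c$ and finitely many first-order formulas
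$A_\pi(\bar x;\bar z)$ with the following property. If a nonempty instance $r$
contains no switch, then each of its repairs is defined in $r$ by some $A_\pi$,
for some list $\bar z$ of $c$ tuples of $r$.
\end{lemma}
\begin{proof}
Let $\mathcal G$ consist of all lists $(g[1];g[1],\ldots,g[a])$ of tuples of $r$
whose main tuples are inconsistent. Let $A_\pi(\bar x;\bar z)$ say that
$R(\bar x)$ holds and that there is no $g\in\mathcal G$ with
\[\bar x=g[\pi(\tp(g,\bar z))].\]
This is a first-order formula. The set that it defines omits a main tuple of every
member of $\mathcal G$, so it is consistent.

Let $r'$ be a repair. Apply Lemma~\ref{l:exclude} with $m=a$ and
$\ell=\max(a,3)$. Alternative (a) would give a switch in $r$, so (b) holds. Its
first condition implies $g[1]\notin r'$, because $g[0]=g[1]$. Thus every type over
$Z$ has a position at which no list of that type has a tuple of $r'$. Let $\pi$
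choose such positions. Then $r'$ is contained in the consistent set defined by
$A_\pi$, and by maximality the two are equal.
\end{proof}

\begin{proposition}\label{p:tame}
If $F$ is tame, then an instance with $n\geq1$ tuples has $O(n^c)$ repairs, and
every first-order query $Q$ is first-order rewritable under $F$.
\end{proposition}
\begin{proof}
The bound follows from Lemma~\ref{l:define}. Let $M_\pi(\bar z)$ be a first-order
formula stating that $A_\pi(\cdot;\bar z)$ defines a maximal consistent subset of
$R$. Let $Q_\pi(\bar z)$ be obtained from $Q$ by replacing $R$ with
$A_\pi(\cdot;\bar z)$ and restricting the quantifiers to the resulting active
domain. When $R$ is nonempty, $D_{F,Q}$ is defined by
\[
\forall \bar z\in R^c\ \bigwedge_\pi\,[M_\pi(\bar z)\Rightarrow Q_\pi(\bar z)].
\]
When $R$ is empty, it is defined by $Q$.
\end{proof}

Lemma~\ref{l:define} only asks that the instance at hand contain no switch. This
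yields an extension of the one-literal rewriting of \cite{CM02}.

\begin{corollary}\label{c:one}
Let $X$ be a set of attributes. Suppose that the tuples of every minimal
inconsistent set agree on $X$, and that there is no switch all of whose tuples
agree on $X$. Then every one-literal query is first-order rewritable under $F$.
\end{corollary}
\begin{proof}
Group the tuples of $r$ by their values on $X$. The repairs of $r$ are the unions
of one repair from each group. The query grounds to a first-order definable set of
clauses with at most one literal. Some repair satisfies these clauses iff none of
them is empty and each group has a repair satisfying the clauses about its own
tuples. Lemma~\ref{l:define}, applied within each group, makes this condition
first-order.
\end{proof}

The corollary covers $f_2$ and every single FD $X\rightarrow Y$. In the latter
case, if all tuples of a switch agreed on $X$, the consistency of its transversals
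would make them all agree on $Y$.

We turn to the algorithm for two literals.

\begin{proposition}\label{p:nl}
If $F$ is binary and not branching, then $D_{F,Q}$ is in NL for every two-literal
query $Q$.
\end{proposition}
\begin{proof}
Discard the tuples that are inconsistent on their own, since this does not change
the repairs. Assume that the remaining instance $r$ is nonempty. Its repairs are
the maximal independent sets of the graph of conflicts. We shall compute in
logarithmic space a polynomial list of 2-CNF formulas whose models, taken
together, are exactly the repairs.

\smallskip\noindent{\em Step 1: removing tridents.}
Let $\mathcal G$ be the set of tridents in $r$, and take $c$ from
Lemma~\ref{l:exclude} with $m=6$ and $\ell=3$. Alternative (a) is impossible,
since $F$ is not branching. A {\em guess} consists of a list $\bar z$ of $c$
tuples of $r$, a subset $Z_0$ of these tuples, and a rule $\pi$. Given a guess,
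let $U$ be the set of tuples of $r$ that conflict with no tuple of $Z_0$. Put
\[
A=U\setminus\{g[\pi(\tp(g,\bar z))]: g\in\mathcal G,\ g[0]\in U\},
\qquad B=U\setminus A.
\]
We retain only the guesses with $Z_0\subseteq A$. They have three properties.
\begin{enumerate}
\item[(i)] Every repair $r'$ is contained in $A$ for some retained guess. Indeed,
take $Z$ from (b), put $Z_0=Z\cap r'$, and let $\pi$ choose the position given by
the second condition of (b) whenever it applies.
\item[(ii)] No trident has its main tuples in $A$ and its tuple $g[0]$ in $U$.
This is immediate from the definition of $A$.
\item[(iii)] The repairs contained in $A$ are the maximal independent subsets of
$A$ that contain a neighbor of every tuple of $B$. Indeed, the tuples of $Z_0$ are
isolated in $A$, so every maximal independent subset of $A$ contains them, and
every tuple outside $U$ has a neighbor among them.
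\end{enumerate}
Fix a retained guess, and write $N(x)$ for the set of neighbors of $x$ in $A$.

\smallskip\noindent{\em Step 2: maximal independent subsets of $A$.}
A triangle is a trident with $t=h_1$, so by (ii) there is none in $A$. We claim:
\begin{quote}
$(*)$ If $x,y\in A$ have a common neighbor in $A$, then $N(x)\subseteq N(y)$ or
$N(y)\subseteq N(x)$.
\end{quote}
Otherwise let $w$ be a common neighbor, and take $b\in N(x)\setminus N(y)$ and
$b'\in N(y)\setminus N(x)$. Put $H=\{w,x,y,b,b'\}$. As there is no triangle, the
only neighbors of $w$ in $H$ are $x$ and $y$. So every maximal independent subset
of $H$ contains $w$, $x$ or $y$. The sets $\{w\}$, $\{x,b'\}$ and $\{y,b\}$ are
independent. Their maximal extensions contain, among $w,x,y$, only $w$, only $x$
and only $y$, respectively. This is a trident with $t=w$, contrary to (ii).

For each nonisolated $x\in A$, use $(*)$ to choose $x^*\in N(x)$ such that
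$N(x^*)\subseteq N(y)$ for all $y\in N(x)$. Let $I$ be a maximal independent
subset of $A$. If $x\notin I$, then some $y\in N(x)$ is in $I$. Hence $x^*$ has no
neighbor in $I$, and so $x^*\in I$. It follows that the maximal independent
subsets of $A$ are exactly the models of the clauses
\[
\neg x\vee\neg y\ \ (x,y\text{ adjacent}),\qquad
x\vee x^*\ \ (x\text{ nonisolated}),\qquad
x\ \ (x\text{ isolated}).
\]

\smallskip\noindent{\em Step 3: the tuples of $B$.}
For $t\in B$ we must express that $I$ meets $N(t)$. If $N(t)$ is empty, add the
empty clause. The requirement follows from the clauses of Step~2 in each of the
following cases:
\begin{itemize}
\item $N(t)$ contains a vertex that is isolated in $A$;
\item $N(t)$ contains both $x$ and $x^*$ for some $x$;
\item $N(t)$ contains $x,y$ such that $x^*$ and $y^*$ are adjacent.
\end{itemize}
Suppose that none of these applies. We show that $N(t)$ cannot contain
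$x_1,x_2,x_3$ with pairwise incomparable neighborhoods. Given such vertices, put
$H=\{x_1,x_2,x_3,x_1^*,x_2^*,x_3^*\}$. No $x_j^*$ is adjacent to $t$, so every
admissible repair of $H\cup\{t\}$ contains some $x_j$. For each $j$, the set
$\{x_j\}\cup\{x_k^*:k\neq j\}$ is independent. Indeed, an edge between $x_j$ and
$x_k^*$ would contradict $(*)$, and edges between starred vertices have been
excluded. A maximal extension of this set in $H$ is admissible and omits $x_k$ for
$k\neq j$. We have found a trident, contrary to (ii).

Thus the sets $N(x)$ with $x\in N(t)$ have at most two minimal members. Choose
$x,y\in N(t)$, possibly equal, that represent them. If $z\in I\cap N(t)$, then
$N(z)$ contains $N(x)$ or $N(y)$, so $x\in I$ or $y\in I$ by maximality. The
requirement for $t$ is therefore equivalent to the clause $x\vee y$.

\smallskip
Finally, set all tuples outside $A$ to false and add the 2-CNF formula obtained by
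grounding $Q$. All the clauses are computable in logarithmic space. By (i) and
(iii), some repair falsifies $Q$ iff one of the polynomially many formulas is
satisfiable. The result follows because 2-SAT is in NL and NL is closed under
complement \cite{Pap94}.
\end{proof}

\subsection{Arbitrary constraints, two or three query literals}

In a switch, tuples from several lists may be jointly inconsistent once more than
one tuple is taken from a list. We first remove this interference.

\begin{lemma}\label{l:normal}
Let $F$ be wild. Given $n$, one can compute in space $O(\log n)$ an instance $r$
with $O(n)$ tuples, together with distinct tuples $u_1,v_1,\ldots,u_n,v_n\in r$,
with the following property. The repairs of $r$ that contain none of the pairs
$\{u_i,v_i\}$ are exactly the $2^n$ sets obtained from $r$ by deleting one tuple
of each pair.
\end{lemma}
\begin{proof}
Use Lemma~\ref{l:stretch} to extend a switch to $(g_i)_{i\in\mathbb Q}$. Its
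transversals are still consistent, because a violation involves at most $a$ lists.
For $\sigma\subseteq\{1,\ldots,a\}$, let $g_i[\sigma]$ be the set of tuples of
$g_i$ at the positions in $\sigma$.

Let $\Sigma$ be a family of such sets, closed under subsets. A {\em selection}
from $\Sigma$ is a choice of $\sigma_i\in\Sigma$ for all $i$, with only finitely
many $\sigma_i$ nonempty. We call it consistent if $\bigcup_i g_i[\sigma_i]$ is
consistent, and we call $\Sigma$ {\em free} if all its selections are consistent.
The family of sets of size at most one is free. Extend it to a maximal free family
$\Sigma$.

The full set of positions is not in $\Sigma$. Let $P$ be a minimal set outside
$\Sigma$; then $|P|\geq2$. The family $\Sigma\cup\{P\}$ is closed under subsets
and is not free. Choose an inconsistent selection from it that uses $P$ as few
times as possible. It uses $P$ at some index $i_0$. Let $Z$ be the set of tuples
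selected at the other indices. Let $J$ be an open interval around $i_0$ that
contains no other index with a nonempty choice. Then:
\begin{enumerate}
\item[(i)] $Z\cup g_i[P]$ is inconsistent for every $i\in J$, by uniformity.
\item[(ii)] The union of $Z$ with finitely many sets $g_i[\sigma_i]$, for distinct
$i\in J$ and $\sigma_i\subsetneq P$, is consistent. This is a selection with fewer
occurrences of $P$.
\end{enumerate}

The tuples $g_i[p]$ with $i\in J$ and $p\in P$ are pairwise distinct and lie
outside $Z$. To see this, suppose that $g_i[p]$ belongs to $Z$ or equals $g_j[q]$
for another pair $(j,q)$. Select $P\setminus\{p\}$ at $i$, and also $\{q\}$ at $j$
if $j\neq i$. Together with $Z$ this covers $Z\cup g_i[P]$, so (i) and (ii)
contradict each other.

Take $n$ indices from $J$, and let $r$ be the union of $Z$ and the corresponding
sets $g_i[P]$. Fix distinct $p,q\in P$ and put $u_i=g_i[p]$ and $v_i=g_i[q]$.
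Deleting one tuple of each pair gives a consistent set by (ii), and this set is
maximal by (i). Any repair that contains no pair is included in such a set, and so
equals it.

The choice of $P$ and of the selection depends only on $F$. Hence $r$ can be read
off a uniform sequence of length $n+O(1)$, which Lemma~\ref{l:stretch} provides.
\end{proof}

\begin{proposition}\label{p:wild}
If $F$ is wild, then there are instances with $n$ tuples and $2^{\Omega(n)}$
repairs, $D_{F,Q_2}$ is NL-hard and not first-order definable, and $D_{F,Q_3}$ is
co-NP-complete.
\end{proposition}
\begin{proof}
The first assertion is contained in Lemma~\ref{l:normal}. For the others we reduce
from $k$-SAT, for $k=2,3$. Given a formula with variables $p_1,\ldots,p_n$, take
the instance $r$ of the lemma. Let $u_i$ represent $p_i$, and let $v_i$ represent
$\neg p_i$. Let $S$ forbid every pair $\{u_i,v_i\}$. The remaining repairs
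correspond to the truth assignments. For every clause, let $S$ also forbid the set
of tuples that represent the negations of its literals. Then a repair falsifying
$Q_k$ exists iff the formula is satisfiable. Unsatisfiability is NL-complete for
$k=2$ and co-NP-complete for $k=3$ \cite{Pap94}.

For fixed $n$, the instance $r$ is fixed, and the presence of each row of $S$
depends on the presence of a single possible clause. A first-order definition of
$D_{F,Q_2}$ would therefore give circuits of constant depth and polynomial size
for 2-SAT. There are no such circuits, since parity reduces to 2-SAT by such
circuits and has none \cite{FSS84}.
\end{proof}

\subsection{Binary constraints, two query literals}

\begin{proposition}\label{p:branch}
If $F$ is binary and branching, then $D_{F,Q_2}$ is co-NP-complete.
\end{proposition}
\begin{proof}
We reduce from 3-SAT. For a formula with $n$ clauses, extend the sequence of
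Definition~\ref{d:trident} to $n$ tridents $(t_i;H_i)$. Let $r$ be the set of all
their tuples, and let $h_{i1},h_{i2},h_{i3}$ be the three distinguished tuples of
$H_i$.

A tuple that has a neighbor in $H_i$ cannot belong to any other $H_j$. This
applies to each of $h_{i1},h_{i2},h_{i3}$, since each is missing from some
admissible repair. It also applies to $t_i$ when $t_i\notin H_i$. Let $S$ forbid
$\{t_i\}$ whenever $t_i\notin H_i$.

A repair that avoids these tuples is contained in $\bigcup_i H_i$. Within that
union, a tuple of $H_i\cup\{t_i\}$ can conflict only with tuples of $H_i$. Hence
the repairs that avoid the forbidden tuples are exactly the unions of one
admissible repair for each trident.

Let $h_{ij}$ represent the $j$th literal of the $i$th clause. Let $S$ also forbid
every pair of tuples that represent complementary literals. Suppose that the
formula is satisfiable. Choose a true literal in each clause, and an admissible
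repair containing only that one of the three distinguished tuples. The union of
these repairs falsifies $Q_2$. Conversely, a repair that falsifies $Q_2$
represents at least one literal of every clause and no two complementary literals.
These literals extend to a satisfying assignment.
\end{proof}

This completes the proofs of Theorems~\ref{t:main} and~\ref{t:binary}.

\subsection{One relation}

We close with two versions of the classification for the schema of \cite{CM02},
which has no auxiliary relations. An attribute is {\em spare} if, in every
constraint, it carries only variables that occur once.

\begin{corollary}
Suppose that the last two attributes of $R$ are spare, and let $0,1,2,3$ denote
distinct constants of the appropriate domains. Then Theorems~\ref{t:main}
and~\ref{t:binary} hold for the schema consisting of $R$ alone, with $Q_k$
replaced by
\[
\exists \bar x_1,\ldots,\bar x_k,e\,[R(\bar x_1,e,1)\wedge\cdots\wedge R(\bar x_k,e,k)].
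\]
\end{corollary}
\begin{proof}
The upper bounds are unaffected. Write $t^\circ$ for the tuple $t$ without its
spare attributes. A set is consistent iff its projection is. So the repairs of an
instance are the full preimages of the repairs of its projection.

Given $r$ and $S$, name the rows of $S$ by distinct values $e\neq0$. Form an
instance with the tuples $(t^\circ,0,0)$ for $t\in r$, and $(t_j^\circ,e,j)$ for
each row $(t_1,\ldots,t_k)$ named $e$ and each $j\leq k$. In our reductions all
the $t_j$ belong to $r$, so the new instance has the same projection as $r$. The
new query holds in one of its repairs iff $Q_k$ holds in the corresponding repair
of $r$. In Proposition~\ref{p:wild} the name of a row can be fixed in advance for
each possible clause, so the argument against first-order definability also
carries over.
\end{proof}

The second version needs no spare attributes. It determines when the algorithm of
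\cite{CM02} for a fixed quantifier-free query can be replaced by one that is
polynomial in the query as well.

\begin{corollary}
Fix $F$. Consider the problem of deciding, given an instance and a quantifier-free
sentence, whether the sentence holds in every repair. If $F$ is tame, this problem
is in PTIME. If $F$ is wild, it is co-NP-complete, even for disjunctions of
conjunctions of three atoms.
\end{corollary}
\begin{proof}
In the tame case, list the repairs using Lemma~\ref{l:define} and evaluate the
sentence in each. In the wild case, use the reduction of
Proposition~\ref{p:wild}, writing each row of $S$ as a conjunction of ground
atoms.
\end{proof}

\end{document}
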